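# Short Stability Proofs for Collocated Shape Regulation of Soft Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

Pustina et al. (2026) give local, semi-global and global stability theorems for PD- and PID-like regulators of underactuated soft robots. Under their model bounds, including uniformly positive damping, we prove the central semi-global theorem from two scalar differential inequalities. The proof allows arbitrary gain matrices, drops two of the three conditions on the model-based term, and does not need to widen the saturation. One small-gain lemma then gives both global theorems. For elastically dominated robots, it covers every proportional gain whose smallest eigenvalue is large. For bounded model-based terms, it also requires the proportional gain to be diagonal or to commute with the integral gain. A divergent example shows that some restriction of this kind is necessary.

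## 1 Introduction

A continuum soft robot has more degrees of freedom than actuators. Collocated control regulates the coordinates on which the actuators do work, and lets elasticity and damping settle the others. A stability proof must therefore control coordinates that the feedback does not reach.

The first nonlocal results treated special classes of robots. Borja et al. (2022) consider robots whose unactuated dynamics are dominated by elasticity, and Pustina et al. (2022) consider elastically decoupled robots. Pustina et al. (2023) add to both designs a saturated integral action, of the type studied by Kelly (1998) for rigid arms. Patterson et al. (2024) analyze a PD law with elastic coupling. Feliu-Talegon and Della Santina (2026) characterize local exponential stability under constant feedforward. Saturation matters for global results, since linear PID with scalar gains can fail globally even on rigid arms (Zhao et al. 2026).

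The general statements are Theorems 1–4 of Pustina et al. (2026), cited below as [P]. We regard Theorem 2 as the main one, because it gives arbitrarily large regions of convergence without restricting the robot to a subclass. We know of no other proof of these statements in the same generality.

In [P], Theorems 2, 3 and 4 each have their own Lyapunov function. Each function is split into three parts and analyzed with Schur complements and discriminants, using five auxiliary properties of the saturation. One of these, Property 7, fails for some non-diagonal matrices (Section 4).

This paper contributes the following.

1. We prove the semi-global theorem at full strength, under fewer hypotheses, from two scalar inequalities (Appendix B).
2. We obtain both global theorems from one lemma. Theorem 4 holds as stated in [P]. Theorem 3 holds when $K_P$ is diagonal or commutes with $K_I$.
3. We show that Theorem 3 is false if "sufficiently large" means only that $\lambda_{\min}(K_P)$ is large.

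The local theorem is included for completeness.

Several ingredients are borrowed. Position–momentum cross terms are classical in robot PID control (Arimoto and Miyazaki 1984), and bounded versions appear in Tomei (1991) and Kelly (1998). The potential with frozen actuated coordinates is that of the zero dynamics (Pustina et al. 2022; Tiburzio et al. 2024). Viewing the integrator as a slow subsystem is standard (Alvarez-Ramirez et al. 2000; Simpson-Porco 2021), as are Lyapunov small-gain arguments (Jiang et al. 1996). The integral terms of the function in Appendix B, and the potentials $\Phi$ used for Theorems 3 and 4, come from [P]. What is new is the choice of combinations, explained after the theorems.

Section 2 fixes the model. Section 3 states the theorems, numbered as in [P]. Section 4 gives the divergent example, and Section 5 concludes. The appendices prove the theorems without using any result of [P].

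### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $Jf$ for the Jacobian of $f$. Subscripts $a$ and $u$ select actuated and unactuated components. Throughout,
$$k=\lambda_{\min}(K_P)\ge 1 .$$
The letters $c$ (small) and $L$ (large) denote positive constants that may change from line to line. They may depend on the model, the reference and the other controller data. **They never depend on $K_P$, on the state, or on the radius $R$ of Theorem 2.**

## 2 Preliminaries

### 2.1 Dynamic model

Let $x=\theta_a-\theta_{a_d}\in\mathbb R^m$ be the error in the actuation coordinates, and let $y=\theta_u\in\mathbb R^{n-m}$. Put $\theta=(x,y)$ and $v=\dot\theta$. The collocated dynamics are
$$M(\theta)\dot v+C(\theta,v)v+D(\theta)v+\nabla U(\theta)=(u,0), \tag{1}$$
where $U$ is the sum of the elastic and gravitational potentials.

**Assumption 1.** $M$ is symmetric, positive definite and bounded. Moreover, $\dot M=C+C^T$, $\|C\|\le L|v|$, and $cI\le D\le LI$.

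**Assumption 2.** $U\ge0$ is $C^2$, its Hessian is bounded, and $U\ge c|\theta|^2-L$.

These are bounds that [P] uses in collocated coordinates. The uniform lower bound on the damping is implicit there: the proofs treat the smallest damping eigenvalue as a positive constant. Like those proofs, ours need this bound only for the matrix $\tilde D$ below. Both assumptions hold throughout, and the closed-loop vector field is taken to be locally Lipschitz.

The robot is *elastically dominated* if $\nabla_y^2U(\theta)>0$ for all $\theta$.

### 2.2 Control law

All the regulators have the form
$$u=-K_Px-K_D\dot x-K_Iz+u_m(\theta),\qquad \dot z=s(x), \tag{2}$$
with symmetric gains $K_P>0$ and $K_D,K_I\ge0$. We allow any $z(0)$.

The saturation $s$ acts componentwise through an increasing $C^1$ function $s_0$ such that
$$\alpha_1\min(|t|,\beta)\le|s_0(t)|\le\min(|t|,\beta),\qquad |1-s_0'(t)|\le\alpha_3|s_0(t)|, \tag{3}$$
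for some positive $\alpha_1,\alpha_3,\beta$. These conditions are part of Definition 4 of [P]. The opposite sign convention used there replaces $s_0(t)$ by $-s_0(-t)$, which preserves (3). Since $|1-s_0'(t)|\le\alpha_3|t|$, we have
$$|s(x)|\le|x|,\qquad |s(x)-x|\le L|x|^2 . \tag{4}$$

Define the momentum, the total damping and the uncompensated force by
$$p=Mv,\qquad \tilde D=D+\operatorname{diag}(K_D,0),\qquad F=\nabla U-(u_m,0).$$
Because $\dot M=C+C^T$, equations (1)–(2) give the energy and momentum balances
$$\tfrac{d}{dt}\big(\tfrac12v^TMv\big)=-v^T\tilde Dv-v^TF-\dot x^T(K_Px+K_Iz), \tag{5}$$
$$\dot p=-F-(K_Px+K_Iz,\,0)+r,\qquad |r|\le L(|v|+|v|^2), \tag{6}$$
where $r=C^Tv-\tilde Dv$.

### 2.3 Control objective

**Definition 1.** A trajectory is *regulated* if it exists for all $t\ge0$, the signals $\theta$, $v$ and $K_Iz$ are bounded, and $(\theta,v)$ approaches the set
$$\mathcal Z=\{x=0,\ \nabla_yU(0,y)=0,\ v=0\}.$$

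This is the conclusion that [P] draws from the invariance principle. If the points of $\mathcal Z$ are isolated, a regulated trajectory converges to one of them, because its limit set is connected.

We use three textbook facts (Khalil 2002).

- An equilibrium with Hurwitz linearization is locally exponentially stable.
- (LaSalle) A trajectory that stays in a compact set on which $\dot V\le0$, with $V\in C^1$, approaches the largest invariant subset of that set on which $\dot V=0$.
- (Barbalat) A uniformly continuous integrable function on $[0,\infty)$ tends to zero.

## 3 Shape Regulators

### 3.1 Local stability

**Theorem 1.** *Let $K_I=0$ and $u_m\in C^1$. Suppose $\theta_d=(0,y_d)$ satisfies $F(\theta_d)=0$ and $\nabla_y^2U(\theta_d)>0$. Then there is $k_*$ such that $(\theta_d,0)$ is locally exponentially stable whenever $k\ge k_*$.*

*Proof.* See Appendix A. ∎

### 3.2 Semi-global stability

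Suppose the model-based term satisfies
$$|F_a(\theta)|=|\nabla_xU(\theta)-u_m(\theta)|\le L|x| . \tag{7}$$
This is condition (ii) of [P]. The growth condition (i) and the Jacobian bound (iii) of that paper are not needed here.

**Theorem 2.** *Assume (7). For every $R>0$ there is $k_*$ with the following property. For every $K_P$ with $k\ge k_*$, there is an open, forward invariant set $\Omega_0$ from which all trajectories are regulated, and $\Omega_0$ contains every state with*
$$|(\theta,v,z)|\le R,\qquad x^TK_Px\le kR^2 . \tag{8}$$

*Proof.* See Appendix B. ∎

If $K_P$ has condition number $\kappa$, the set (8) contains the ball of radius $R/\sqrt\kappa$. Hence, for any $K_0>0$, taking $K_P=\tau K_0$ with $\tau$ large puts any prescribed bounded set inside $\Omega_0$. The saturation width $\beta$ stays fixed, whereas [P] increases it too.

Three choices make the proof short.

1. The energy uses the frozen potential $U(0,y)$. Thus $u_m$ does not enter the Lyapunov function and is never differentiated.
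2. The cross term uses $x$ in place of $s(x)$. The proportional action then contributes $-x^TK_Px$, which has the right sign for every $K_P$.
3. The saturation leaves one error term, $(s(x)-x)^TK_Iz$. At energy of order $k$, this term is $O(\sqrt k\,|x|^2)$, and the proportional action absorbs it.

### 3.3 Global stability

**Theorem 3.** *Assume (7), and let $u_m\in C^1$ be bounded with bounded Jacobian. There is $k_*$ such that every trajectory is regulated whenever $k\ge k_*$ and $K_P$ is diagonal or commutes with $K_I$.*

*Proof.* See Appendix C. ∎

For every $K_I$, the theorem covers all large diagonal $K_P$. If $K_I$ is zero or a multiple of the identity, it covers all large $K_P$.

**Theorem 4.** *Let the robot be elastically dominated, with $u_m=0$ and $K_I=I$. Then $\mathcal Z$ is a single point $(\theta_d,0)$. There is $k_*$ such that, for every $K_P$ with $k\ge k_*$, all trajectories are bounded and $(\theta,v)\to(\theta_d,0)$.*

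*Proof.* See Appendix D. ∎

Both proofs write the proportional and integral actions as one spring force $-K_P\xi$, where
$$\xi=x+K_P^{-1}K_Iz .$$
The integrator bounds $x$ in terms of $\xi$. The damping bounds $v$ in terms of $x$ and $\xi$. The unactuated momentum balance bounds $F_u$ in terms of $v$. Finally, the actuated momentum balance bounds $\xi$ in terms of all of these, with gain $O(1/k)$. The loop therefore closes for large $k$.

## 4 A Divergent Example

The gain condition in Theorem 3 does not appear in [P]. It cannot simply be deleted.

**Proposition 1.** *There are a linear plant satisfying Assumptions 1–2, a controller (2) satisfying the hypotheses of Theorem 3 on $u_m$, and gains $K_P$ with arbitrarily large $\lambda_{\min}(K_P)$, such that some trajectory with $z(0)=0$ has $|x|\to\infty$.*

*Proof.* Let $m=2$, $n=3$, $a=(1,3)^T$, $b=(-2,1)^T$ and $\mathbf 1=(1,1)^T$. Take $M=I$, $C=0$, $U=\frac12|\theta|^2$, $u_m=0$, $K_D=0$, $s_0=\tanh$, and
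$$D=\begin{pmatrix}I&b\\b^T&6\end{pmatrix},\quad K_I=\begin{pmatrix}5&-3\\-3&2\end{pmatrix},\quad P=\begin{pmatrix}13&-5\\-5&2\end{pmatrix},\quad K_P=\tau P-I,$$
with $\tau$ large. These matrices are positive definite, (7) holds, and $Pa=b=-K_I\mathbf 1$. With $Q=\operatorname{diag}(\tau P,1)$, the closed loop is
$$\ddot\theta+D\dot\theta+Q\theta=-(K_Iz,0). \tag{9}$$

First replace $z$ by $t\mathbf 1$. Then (9) has the solution $(ta/\tau,0)+\theta_0$, where $\theta_0=-Q^{-1}D(a/\tau,0)$.

The homogeneous equation has the solution $e^{-\lambda t}(w,1)$ if
$$\big(\tau P+(\lambda^2-\lambda)I\big)w=\lambda b,\qquad \lambda^2-6\lambda+1-\lambda b^Tw=0 .$$
The first equation gives $w=(\lambda/\tau)(a+O(1/\tau))$, uniformly for $\lambda\in[0,1]$. The left side of the second then equals $1$ at $\lambda=0$ and $-4+O(1/\tau)$ at $\lambda=1$. So there is a root $\lambda\in(0,1)$, and both entries of $w$ are positive. Put
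$$\theta^*(t)=(ta/\tau,0)+\theta_0+Ye^{-\lambda t}(w,1).$$
By dominated convergence, $\varepsilon=\sum_i\int_0^\infty e^{-2x_i^*}dt$ tends to $0$ as $Y\to\infty$.

Now take the true trajectory with $z(0)=0$ and the same initial position and velocity as $\theta^*$. While $|x-x^*|\le1$, the bound $0\le1-\tanh\sigma\le2e^{-2\sigma}$ gives $|z-t\mathbf 1|\le2e^2\varepsilon$. The homogeneous part of (9) is exponentially stable, so $|\theta-\theta^*|\le\Gamma\varepsilon$ on that interval, with $\Gamma$ independent of $Y$ and of the interval. Choose $Y$ so that $\Gamma\varepsilon<1$. By continuity, $|x-x^*|<1$ for all time, and so $|x|\to\infty$. ∎

**Remark.** The example also meets condition (i) of [P], read as the upper bound on $|u_m|$ that its proofs use. The step that fails there is Property 7, which asserts $s(x)^TPx\ge\lambda_{\min}(P)\,s(x)^Tx$. At $x=a$, the left side is $\tanh3-2\tanh1<0$.

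## 5 Conclusions

Semi-global collocated regulation follows from one energy inequality and one momentum inequality, for arbitrary gain matrices and a fixed saturation. The two global theorems share one small-gain argument. For bounded model-based terms, a large proportional gain alone does not ensure global convergence, but a large gain that is diagonal or commutes with $K_I$ does. We have not characterized all the pairs $(K_P,K_I)$ that work.

# Appendix

## A Proof of Theorem 1

Translate $y_d$ to $0$. The linearized loop is
$$M\dot v+\tilde Dv+H\theta+(K_Px,0)=0,$$
where $M$, $\tilde D$ and $H=JF$ are evaluated at $\theta_d$. The matrix $H$ need not be symmetric, but $H_{uu}=\nabla_y^2U(\theta_d)>0$.

Let $\Phi=\frac12w^TH_{uu}w$ with $w=y+H_{uu}^{-1}H_{au}^Tx$. The linear maps $\nabla\Phi$ and $H\theta$ agree when $x=0$, so $|H\theta-\nabla\Phi|\le L|x|$. For
$$E=\tfrac12v^TMv+\Phi+\tfrac12x^TK_Px,\qquad G=\theta^TMv,$$
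Young's inequality gives
$$\dot E=-v^T\tilde Dv-v^T(H\theta-\nabla\Phi)\le-c|v|^2+L|x|^2,$$
$$\dot G=v^TMv-\theta^T\tilde Dv-\theta^TH\theta-x^TK_Px\le L|v|^2-c|y|^2-(k-L)|x|^2 .$$
Also $E\ge c(|\theta|^2+|v|^2)$. Choose $\nu$ large and then $k$ large. The quadratic form $\nu E+G$ is then positive definite with negative definite derivative, so the linearization is Hurwitz. ∎

## B Proof of Theorem 2

Let $W(y)=U(0,y)$. By (7) and the Hessian bound, $|F-(0,\nabla W)|\le L|x|$. Define
$$E=\tfrac12v^TMv+W+\tfrac12x^TK_Px+x^TK_Iz,\qquad G=x^Tp_a+\tfrac12z^TK_Iz .$$
From (4)–(6) and Young's inequality,
$$\begin{aligned}\dot E&=-v^T\tilde Dv-v^T\big(F-(0,\nabla W)\big)+x^TK_Is(x)\\&\le-c|v|^2+L|x|^2,\end{aligned}\tag{10}$$
$$\begin{aligned}\dot G&=\dot x^Tp_a+x^T(r_a-F_a)-x^TK_Px+(s(x)-x)^TK_Iz\\&\le L(1+|x|)|v|^2-\big(k-L-L|K_Iz|\big)|x|^2 .\end{aligned}\tag{11}$$

With these constants, fix $\nu\ge1$ such that $\nu c\ge1+L(1+2R)$. Set
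$$V=\nu E+G,\qquad \Omega_0=\{V<\nu kR^2\}.$$
Since $M$ is bounded, $|x^Tp_a|\le\frac14v^TMv+L|x|^2$. Also $\nu|x^TK_Iz|\le\frac14z^TK_Iz+\nu^2x^TK_Ix$. Hence, for large $k$,
$$V\ge\tfrac14v^TMv+W+\tfrac14\nu k|x|^2+\tfrac14z^TK_Iz . \tag{12}$$

On $\Omega_0$, (12) gives $|x|\le2R$ and $|K_Iz|\le2R\sqrt{\nu\|K_I\|k}$. Substituting into (10)–(11), we obtain on $\Omega_0$, for large $k$,
$$\dot V\le-|v|^2-\Big(k-(\nu+1)L-2LR\sqrt{\nu\|K_I\|k}\Big)|x|^2\le-|v|^2-|x|^2 .$$
So $\Omega_0$ is forward invariant.

The component of $z$ in $\ker K_I$ affects neither $V$ nor the robot, and we discard it. By (12) and Assumption 2, a trajectory starting in $\Omega_0$ then stays in the compact set $\{V\le V(0)\}$. By LaSalle's principle, it approaches an invariant set on which $x=0$ and $v=0$. There the unactuated rows of (6) read $\nabla_yU(0,y)=0$. The trajectory is therefore regulated.

Finally, on the set (8), $V$ is at most $\frac12\nu kR^2$ plus a constant independent of $K_P$. For large $k$, this set lies in $\Omega_0$. ∎

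## C Proof of Theorem 3

For a vector $w$ of any dimension, let
$$\eta(w)=\frac{w}{\sqrt{1+|w|^2}},\qquad h(w)=|\eta(w)|,\qquad \varphi(w)=w^T\eta(w)=|w|\,h(w).$$
Then $h\le1$, $h^2\le\varphi$ and $\|J\eta\|\le1$. Since $h(w)$ is comparable to $\min(|w|,1)$, (3) gives
$$|s(x)|\le Lh(x),\qquad x^Ts(x)\ge c\,\varphi(x). \tag{13}$$
For the second bound, keep only the component of $x$ of largest magnitude.

For $0<\delta\le1$ we also have
$$|a|\,h(b)\le\delta\varphi(b)+\varphi(a)/\delta . \tag{14}$$
This is immediate if $|a|\le\delta|b|$. Otherwise, $h(b)\le h(a/\delta)\le h(a)/\delta$.

**Lemma 1.** *Suppose there is a $C^1$ function $\Phi$, with $\Phi\to\infty$ as $|\theta|\to\infty$, such that*
$$|F-\nabla\Phi|\le Lh(x),\qquad |F_a|\le L(|x|+|F_u|). \tag{15}$$
*Then there is $k_*$ such that every trajectory is regulated whenever $k\ge k_*$ and $K_P$ is diagonal or commutes with $K_I$.*

*Proof.* Put $A=K_P^{-1}K_I$ and $\xi=x+Az$. Then $K_Px+K_Iz=K_P\xi$, $\dot\xi=\dot x+As(x)$, and $\|A\|\le\|K_I\|$. Let
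$$S=\varphi(x)+|v|^2+\varphi(F_u)+\varphi(\xi).$$

Suppose first that the gains commute, so that $A$ is symmetric and positive semidefinite. Define
$$V_1=\tfrac12z^TAz,\qquad V_2=\tfrac12v^TMv+\Phi+\tfrac12\xi^TK_P\xi,$$
$$V_3=\eta(F_u)^Tp_u,\qquad V_4=\eta(\xi)^Tp_a .$$
We have $|p|\le L|v|$ and $|\dot\xi|\le|v|+Lh(x)$. Since $F_u=\nabla_yU$, we also have $|\dot F_u|\le L|v|$. Thus (5), (6) and (13)–(15) give
$$\begin{aligned}
\dot V_1&=s(x)^T(\xi-x)&&\le-c\varphi(x)+L\varphi(\xi),\\
\dot V_2&=-v^T\tilde Dv-v^T(F-\nabla\Phi)+\xi^TK_Is(x)&&\le-c|v|^2+L\varphi(x)+L\varphi(\xi),\\
\dot V_3&=\eta(F_u)^T(r_u-F_u)+p_u^TJ\eta(F_u)\dot F_u&&\le-c\varphi(F_u)+L|v|^2,\\
\dot V_4&=\eta(\xi)^T(r_a-F_a-K_P\xi)+p_a^TJ\eta(\xi)\dot\xi&&\le-k\varphi(\xi)+LS .
\end{aligned}$$
Here products $|v|\,h(\cdot)$ are bounded by Young's inequality and $h^2\le\varphi$. The products $|\xi|h(x)$, $|x|h(\xi)$ and $|F_u|h(\xi)$ are bounded by (14), with $\delta$ small in the first line.

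For $V=N^3V_1+N^2V_2+NV_3+V_4$, it follows that
$$\begin{aligned}\dot V\le{}&-(cN^3-LN^2-L)\varphi(x)-(cN^2-LN-L)|v|^2\\&-(cN-L)\varphi(F_u)-(k-LN^3-LN^2-L)\varphi(\xi).\end{aligned}$$
Choosing $N$ large and then $k$ large gives $\dot V\le-S$.

If instead $K_P=\operatorname{diag}(k_i)$, take
$$V_1=\frac{z^TK_Iz}{2k},\qquad V_4=\sum_{i\le m}\eta(\xi_i)p_i,\qquad \psi=\sum_{i\le m}\frac{k_i}{k}\varphi(\xi_i)\ge\varphi(\xi).$$
Applying (13) and (14) to each component gives
$$\dot V_1=\sum_i\frac{k_i}{k}s_0(x_i)(\xi_i-x_i)\le-c\varphi(x)+L\psi .$$
The vector $(\eta(\xi_i))_i$ has norm at most $\sqrt m\,h(\xi)$ and Jacobian of norm at most $1$, so $\dot V_4\le-k\psi+LS$. The four inequalities therefore hold with $\psi$ in place of $\varphi(\xi)$, and again $\dot V\le-S$.

In both cases, $V_1\ge0$ and $|V_3|+|V_4|\le L\sqrt{v^TMv}$. Hence $V/N^2$ is at least $\frac14v^TMv+\Phi+\frac12\xi^TK_P\xi$ minus a constant. Since $V$ does not increase, $\theta$, $v$, $\xi$ and $K_Iz=K_P(\xi-x)$ are bounded. The trajectory thus exists for all time, and $\int_0^\infty S\,dt<\infty$.

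The derivatives of $\theta$, $v$ and $\xi$ are also bounded, so $S$ is uniformly continuous. Barbalat's lemma gives $S\to0$, and hence $x,v,F_u\to0$. ∎

*Proof of Theorem 3.* Take $\Phi=U-s(x)^Tu_m$, which differs from $U$ by a bounded function. Then
$$F-\nabla\Phi=\big((Js-I)u_m,\,0\big)+(Ju_m)^Ts(x).$$
By (3) and (13), this has norm at most $L|s(x)|\le Lh(x)$. The second bound in (15) follows from (7), so Lemma 1 applies. ∎

## D Proof of Theorem 4

The function $W(y)=U(0,y)$ has positive definite Hessian and grows quadratically. It therefore has exactly one critical point, its minimizer $y_d$. Put $\theta_d=(0,y_d)$.

The ratio $(W(y)-W(y_d))/|y-y_d|^2$ is continuous and positive for $y\ne y_d$. Its lower limits at $y_d$ and at infinity are positive. Together with convexity, this gives
$$c|y-y_d|^2\le W(y)-W(y_d)\le\nabla W(y)^T(y-y_d).$$
Consequently,
$$|y-y_d|\le L|\nabla W(y)|\le L(|x|+|F_u|). \tag{16}$$

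Let $u_d=\nabla_xU(\theta_d)$. Replacing $z$ by $z+u_d$ turns the controller into (2) with the constant term $u_m=u_d$. Then $F=\nabla\Phi$ for $\Phi=U-u_d^Tx$, and $\Phi\to\infty$ by Assumption 2. By the Hessian bound and (16),
$$|F_a|=|\nabla_xU(\theta)-\nabla_xU(\theta_d)|\le L(|x|+|y-y_d|)\le L(|x|+|F_u|).$$
Every $K_P$ commutes with $K_I=I$, so Lemma 1 applies. ∎

## References

Alvarez-Ramirez J, Cervantes I and Kelly R (2000) PID regulation of robot manipulators: stability and performance. *Systems & Control Letters* 41(2): 73–83.

Arimoto S and Miyazaki F (1984) Stability and robustness of PID feedback control for robot manipulators of sensory capability. In: *Robotics Research: The First International Symposium*. MIT Press.

Borja P, Dabiri A and Della Santina C (2022) Energy-based shape regulation of soft robots with unactuated dynamics dominated by elasticity. In: *IEEE International Conference on Soft Robotics*.

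Feliu-Talegon D and Della Santina C (2026) Blind manipulation of deformable objects with non-negligible physical response: a model-based approach. arXiv:2609.26004.

Jiang ZP, Mareels IMY and Wang Y (1996) A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica* 32(8): 1211–1215.

Kelly R (1998) Global positioning of robot manipulators via PD control plus a class of nonlinear integral actions. *IEEE Transactions on Automatic Control* 43(7): 934–938.

Khalil HK (2002) *Nonlinear Systems*, 3rd edition. Prentice Hall.

Patterson ZJ, Della Santina C and Rus D (2024) Modeling and control of intrinsically elasticity coupled soft-rigid robots. arXiv:2311.05362.

Pustina P, Della Santina C and De Luca A (2022) Feedback regulation of elastically decoupled underactuated soft robots. *IEEE Robotics and Automation Letters* 7(2).

Pustina P, Borja P, Della Santina C and De Luca A (2023) P-satI-D shape regulation of soft robots. *IEEE Robotics and Automation Letters* 8(1): 1–8.

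[P] Pustina P, Shahabi E, Feliu-Talegon D, De Luca A and Della Santina C (2026) Collocated shape regulation for soft robots. arXiv:2609.27469.

Simpson-Porco JW (2021) Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Transactions on Automatic Control* 66(9). arXiv:2003.01348.

Tiburzio S et al. (2024) Controlling deformable objects with non-negligible dynamics: a shape-regulation approach to end-point positioning. arXiv:2402.16114.

Tomei P (1991) Adaptive PD controller for robot manipulators. *IEEE Transactions on Robotics and Automation* 7(4): 565–570.

Zhao C, Zhu J and Guo L (2026) On global regulatability of robot manipulators by classical PID. arXiv:2609.01207.
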